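# A Tight Competitive Ratio of 4 for Deterministic Provisioning in Data Centers with On-site Power Production

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid data center must decide online how many servers and how many on-site generators to run. Let $\rho>1$ be the ratio of the highest grid price to the unit cost of a fully loaded generator. Tu, Lu, Chen and Sitaraman gave an algorithm whose guarantee is $6\rho-4$ without look-ahead and exceeds $\rho$ for every look-ahead window. In the same model, we give a deterministic algorithm with competitive ratio
$$\min\{4-2/\rho,\ 1+\rho\}<4 .$$
Without look-ahead, this is optimal for every $\rho$ in the limit of short time slots, when no positive floor on the cost of an idle server is assumed.

With no such floor, we also prove that for every window size $w$ the optimal deterministic ratio, in the worst case over the server switching cost, is exactly one more than that of scheduling the generators alone. With a positive floor and fixed system parameters, the optimal deterministic ratio is $1+\Theta(1/w)$. Finally, we give a randomized algorithm without look-ahead whose ratio against an oblivious adversary is $\frac{\mathrm e}{\mathrm e-1}+1-\frac1\rho<2.582$.

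## 1 Introduction

A data center with its own generators controls both sides of its energy bill. It can lower demand by switching servers off, and it can avoid expensive grid power by switching generators on. Each start-up has a cost, and the two decisions interact. An idle server is cheap when a running generator has spare capacity, while a generator is worth starting only if enough servers will stay on.

Tu, Lu, Chen and Sitaraman [1] formalized this as the data center cost minimization problem (**DCM**). Their algorithm DCMON first solves capacity provisioning (**CP**) at grid prices. It then solves energy provisioning (**EP**) for the resulting demand. They showed that this order of optimization can lose a factor
$$\rho=\frac{P_{\max}}{c_o+c_m/L}$$
even offline. Their main theorem [1, Theorem 8] inherits the loss. Its bound has the form $\rho(2-\alpha_s)\Gamma(w)$, where $\alpha_s\in[0,1]$ is a normalized window size, $\Gamma(w)>1$, and $\Gamma(0)=3-2/\rho$. We know of no later improvement for **DCM**.

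**Online Algorithms and Look-ahead.** An algorithm with window $w\ge0$ acts in slot $t$ knowing the inputs through slot $t+w$. It learns the horizon $T$ once $t+w>T$. It is $\gamma$-competitive if its cost is at most $\gamma$ times the offline optimum on every input. We write $\mathrm{CR}(w)$ and $\mathrm{CR}_{\rm EP}(w)$ for the infimum of the deterministic ratios for **DCM** and **EP**, with the system parameters fixed.

**Our Contributions.** We charge each idle server only the cost that it adds to the energy supply problem, which may be far below the grid price. This leads to the following results, summarized in Table 1.

- We give a server schedule that needs no look-ahead and turns any $\gamma$-competitive algorithm for **EP** into a $(1+\gamma)$-competitive algorithm for **DCM** (Theorem 2). Without a floor on idle consumption, this reduction is optimal for every $w$ as the server switching cost grows (Theorem 7).

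- We obtain the ratio $\min\{4-2/\rho,1+\rho\}$ (Theorem 3). For $w=0$ we prove a lower bound that matches it as the slot length and the idle-cost floor tend to zero (Theorem 6). Thus 4 is the best deterministic constant valid for all parameters.

- With a positive idle-cost floor, we give a deterministic algorithm with ratio $1+O(1/w)$ and show that this rate is optimal (Theorems 4 and 8). Together with Proposition 1, our bounds are strictly below that of [1] for every window and all parameters.

- Randomization lowers the ratio to less than 2.582 against an oblivious adversary (Theorem 5).

| Setting | Bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| $w=0$ | $6\rho-4$ | $\min\{4-\frac2\rho,1+\rho\}$ | matching (short slots, no floor) |
| any $w$ | $\rho(2-\alpha_s)\Gamma(w)$ | $1+\mathrm{CR}_{\rm EP}(w)$ | matching ($\beta_s\to\infty$, no floor) |
| any $w$, positive floor | above $\rho$ | $1+\frac{2(\Delta_s+\Delta_g)}{w+1}$ | $1+\frac{\Delta_g}{2w+O(1)}$ |
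| randomized, $w=0$ | none | $\frac{\mathrm e}{\mathrm e-1}+1-\frac1\rho$ | none |

*Table 1: Competitive ratios for hybrid data centers. The symbols are defined in Section 2.*

## 2 The Data Center Cost Minimization Problem

### 2.1 Model Assumptions

We use the model of [1], with slots $t=1,\dots,T$.

**Workload and server model.** The number $x(t)$ of active servers is an integer with $x(t)\ge a(t)$. By rounding up, we take the workload $a(t)$ to be an integer. Starting a server costs $\beta_s>0$.

**Power model.** With $x$ active servers the facility consumes $d_t(x)\ge0$, including cooling and power conditioning. The function $d_t$ is nondecreasing and convex. It satisfies $d_t(1)-d_t(0)\ge d_{\min}$ for a parameter $d_{\min}\ge0$. The value $d_{\min}=0$ imposes no restriction.

**Generator model.** There are $N\ge1$ generators of capacity $L$, of which $y(t)\in\{0,\dots,N\}$ are active. Each costs $\beta_g>0$ to start, $c_m>0$ per active slot, and $c_o\ge0$ per unit of energy.

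**Grid model.** The price is $p(t)\in[P_{\min},P]$, where $P=P_{\max}$ and $P_{\min}\ge0$. As in [1], we assume $\kappa:=c_o+c_m/L<P$. We call $d_{\min}P_{\min}$ the *idle-cost floor*.

We use the derived quantities
$$\rho=\frac P\kappa,\qquad \theta=\frac{P-c_o}{P},\qquad \Delta_g=\frac{\theta\beta_g}{c_m},$$
$$\Delta_s=\frac{\beta_s}{d_{\min}\min\{P_{\min},\kappa\}},\qquad \alpha_s=\min\Big\{1,\frac{wd_{\min}P_{\min}}{\beta_s}\Big\}.$$
The quantity $\Delta_s$ is used only when the floor is positive.

### 2.2 Problem Formulation

Let $q(t)=\min\{p(t),c_o\}$ and $h(t)=[p(t)-c_o]^+$. The least cost of supplying demand $e$ with $y$ active generators is
$$\psi_t(y,e)=c_my+q(t)e+h(t)[e-Ly]^+ .$$
Generated energy costs at least $\kappa$ per unit once $c_m$ is included. Hence
$$\psi_t(y,e)\ \ge\ \min\{p(t),\kappa\}\,e\ \ge\ p(t)e/\rho. \tag{1}$$

With $x(0)=y(0)=0$, define
$$S(x)=\beta_s\sum_t[x(t)-x(t-1)]^+,$$
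$$E(e,y)=\sum_t\Big(\psi_t(y(t),e(t))+\beta_g[y(t)-y(t-1)]^+\Big).$$
Problem **EP** minimizes $E(e,y)$ over $y$ for a given demand sequence $e$. Its optimum is $\mathrm{OPT}_{\rm EP}(e)$. Problem **DCM** minimizes $S(x)+E(e,y)$ over $x\ge a$ and $y$, where $e(t)=d_t(x(t))$. Its optimum is $\mathrm{OPT}$. By truncation, an optimal schedule uses at most $M=\max_t a(t)$ servers.

### 2.3 A Lower Bound on the Offline Optimum

In [1], servers and generators are sliced into units within two separate problems. We slice both at once. In slot $t$, consider the intervals
$$I_0=[0,d_t(0)],\qquad I_i=[d_t(i-1),d_t(i)],\qquad J_j=[(j-1)L,jL],$$
for $1\le i\le M$ and $1\le j\le N$. Index $i=0$ represents the base load. Writing $|\cdot|$ for length, set
$$k_{i0}(t)=q(t)|I_i|+h(t)\,|I_i\cap[NL,\infty)|,\qquad k_{ij}(t)=h(t)\,|I_i\cap J_j|\quad(j\ge1).$$
With the conventions $x_0=1$ and $y_0=0$, let
$$\Psi_t=c_m\sum_{j=1}^N y_j(t)+\sum_{i=0}^M\sum_{j=0}^N k_{ij}(t)\,[x_i(t)-y_j(t)]^+ .$$

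A *unit schedule* consists of values $x_i(t),y_j(t)\in\{0,1\}$ with $x_i(t)=1$ for $i\le a(t)$. All servers and generators are initially off. Its *server cost* is $\beta_s$ per server start. Its *energy cost* is $\sum_t\Psi_t$ plus $\beta_g$ per generator start.

**Lemma 1.** *Given a unit schedule, the totals $x=\sum_{i\ge1}x_i$ and $y=\sum_jy_j$ are feasible for DCM. Their costs $S$ and $E$ are at most its server cost and energy cost, respectively. Equality holds for the slices $x_i=\mathbf 1[x\ge i]$, $y_j=\mathbf 1[y\ge j]$ of any feasible schedule with $x\le M$.*

*Proof.* Let $A$ be the union of the $I_i$ with $x_i=1$, and $B$ the union of the $J_j$ with $y_j=1$. Then $\Psi_t=c_my+q|A|+h|A\setminus B|$. Convexity gives $|A|\ge d_t(x)$, and clearly $|A\setminus B|\ge[|A|-Ly]^+$. For the start-up costs, use subadditivity of $[\cdot]^+$. All these inequalities are equalities for slices. ∎

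A *ledger* consists of payments $\phi_{ij}(t)\in[0,k_{ij}(t)]$ for $i,j\ge0$ and withdrawals $m_j(t)\in[0,c_m]$ for $j\ge1$. Write
$$f_i(t)=\sum_{j\ge0}\phi_{ij}(t),\qquad u_j(t)=\sum_{i\ge0}\phi_{ij}(t).$$
Each server $i\ge1$ has a *credit* $b_i$, and each generator $j\ge1$ has a *reserve* $R_j$. Both start at zero and evolve by
$$b_i(t)=\begin{cases}\beta_s,& i\le a(t),\\ b_i(t-1)-f_i(t),& i>a(t),\end{cases}\qquad R_j(t)=R_j(t-1)+u_j(t)-m_j(t). \tag{2}$$
We require $b_i(t)\ge0$ and $0\le R_j(t)\le\beta_g$ at all times. Define
$$F=\sum_t\sum_{i\ge0}f_i(t),\qquad D=F+\sum_{i\ge1}b_i(T).$$

**Theorem 1.** *Every ledger satisfies $F\le D\le\mathrm{OPT}$.*

*Proof.* See Appendix A.

**Remark.** The cost of a unit schedule is a cut function, and a ledger plays the role of a flow. The reserve is a shifted version of the cumulative cost difference used by the algorithm CHASE [1, 2].

## 3 Decomposition Without the Factor $\rho$

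Our server algorithm, MCSR (Marginal-Cost Server Rental), builds a ledger greedily. It keeps a server on until its credit runs out.

> **Algorithm 1: MCSR, in slot $t$**
> 1. Set $V_0=\infty$, and $V_j=\beta_g+c_m-R_j(t-1)$ for $j\ge1$.
> 2. For $i=0,1,\dots,M$:
>    - Set $B=\infty$ if $i\le a(t)$, and $B=b_i(t-1)$ otherwise.
>    - For $j=0,1,\dots,N$ in this order, set $\phi_{ij}(t)=\min\{k_{ij}(t),B,V_j\}$ and subtract it from $B$ and $V_j$.
> 3. Set $m_j(t)=\min\{c_m,\ R_j(t-1)+u_j(t)\}$ and apply (2).
> 4. Set $x_i(t)=1$ exactly when $b_i(t)>0$. Output $x^{on}(t)=\sum_{i\ge1}x_i(t)$.

A server that has never been needed has no credit and pays nothing, so the algorithm need not know $M$. Let $e^{on}(t)=d_t(x^{on}(t))$.

**Theorem 2.** *MCSR uses no look-ahead and satisfies*
$$S(x^{on})\le\mathrm{OPT},\qquad \mathrm{OPT}_{\rm EP}(e^{on})\le\mathrm{OPT}.$$
*Running any $\gamma$-competitive EP algorithm with window $w$ on the demand $e^{on}$ gives a $(1+\gamma)$-competitive DCM algorithm with window $w$.*

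*Proof.* See Appendix B.

The factor $\rho$ disappears because a full reserve accepts only $c_m$ per slot. Once a generator has been paid for, a high grid price no longer forces the servers it supplies to shut down. The **EP** algorithm also receives the whole window, whereas DCMON spends part of it on the servers.

## 4 Online Algorithms for Hybrid Data Centers

### 4.1 Combining MCSR with a Generator Rule

We can schedule the generators directly from the reserves of MCSR. Put $R_j(T+1)=0$. A *stretch* of generator $j$ is a maximal interval $[s,s']$ of slots with $0<R_j<\beta_g$. Its *verdict* is $R_j(s'+1)/\beta_g\in\{0,1\}$.

CHASE holds its state until the verdict becomes visible. Our rule instead makes one early guess.

> **Algorithm 2: MID$^{(w)}$, for generator $j$**
> 1. Outside stretches, set $y_j(t)=R_j(t)/\beta_g$.
> 2. In a stretch with $s'<s+w$, use the verdict throughout.
> 3. In any other stretch, use the guess $\mathbf 1[R_j(s+w)\ge\beta_g/2]$ through slot $v=\max\{s+w,\ s'-w\}$, and the verdict afterwards.

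This rule is online. In slot $t$ the reserves are known through $t+w$, so the verdict is visible exactly when $t>s'-w$.

**Theorem 3.** *MCSR with MID$^{(w)}$ has competitive ratio at most*
$$2+\min\Big\{2-\frac2\rho,\ \frac{\Delta_g}{2w+2}\Big\}.$$
*MCSR with no generators has ratio at most $1+\rho$. In particular, $\mathrm{CR}(w)\le\min\{4-2/\rho,1+\rho\}$ for every $w$. Moreover, $\mathrm{CR}_{\rm EP}(w)\le1+\Delta_g/(2w+2)$.*

*Proof.* See Appendix C.

### 4.2 Using a Floor on the Idle Cost

With a positive floor, look-ahead brings the ratio down to 1. Write $z=(x,y)$ and $\|(x,y)\|=\beta_s|x|+\beta_g|y|$.

> **Algorithm 3: SPLICE$^{(w)}$**
> 1. Cut time into blocks $B_1,\dots,B_K$ of $\ell=\lfloor w/2\rfloor+1$ slots. The last block may be shorter.
> 2. Let $z^k$ be an optimal schedule for the input truncated after $B_k$. Among these, take one minimizing $\sum_t\|z^k(t)\|$.
> 3. For $k<K$, let $s_k\in B_k$ minimize $\|z^{k+1}(s)-z^k(s)\|$. Put $s_0=0$ and $s_K=T$.
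> 4. Follow $z^k$ in the slots $s_{k-1}<t\le s_k$.

The first slot of $B_k$ needs only $z^k$. From the second slot on, the window covers $B_{k+1}$, because $w\ge2\ell-2$. So the algorithm is online. The plans $z^k$ can be computed by the shortest-path method of [1].

**Theorem 4.** *If $d_{\min}P_{\min}>0$, then SPLICE$^{(w)}$ has competitive ratio at most $1+\dfrac{2(\Delta_s+\Delta_g)}{w+1}$.*

*Proof.* See Appendix D.

When $\rho$ is close to 1, another good choice is the break-even algorithm GCSR of [1], run without generators and with prices capped at $\kappa$.

**Proposition 1.** *For all parameters, $\mathrm{CR}(w)\le\rho+1-\alpha_s$.*

*Proof.* See Appendix E.

Since $\rho+1-\alpha_s\le\rho(2-\alpha_s)$, this bound is always strictly below that of [1, Theorem 8].

### 4.3 A Randomized Algorithm

Let $\mu=\mathrm e/(\mathrm e-1)$ and $X(b)=\mu(1-\mathrm e^{-b/\beta_s})$ for real $b$. Thus $X(0)=0$ and $X(\beta_s)=1$. Let $G$ be an antiderivative of $X$.

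> **Algorithm 4: RMCSR.** Draw $U$ uniformly from $(0,1)$ once. In slot $t$:
> 1. Choose $\phi_{ij}(t)\in[0,k_{ij}(t)]$ and $m_j(t)\in[0,c_m]$, deterministically, to maximize
> $$\sum_{0\le i\le a(t)}f_i(t)-\sum_{i>a(t)}G(b_i(t))-\sum_{j\ge1}\frac{R_j(t)^2}{2\beta_g},$$
> with $b_i(t)$ and $R_j(t)$ given by (2). Servers that have never been needed pay nothing.
> 2. Run server $i$ if $X(b_i(t))>U$. Run generator $j$ if $R_j(t)/\beta_g>U$.

**Theorem 5.** *On every fixed input, RMCSR has expected cost at most $\big(\frac{\mathrm e}{\mathrm e-1}+1-\frac1\rho\big)\mathrm{OPT}$.*

*Proof.* See Appendix F.

## 5 Lower Bounds for Deterministic Algorithms

We begin with the case of no look-ahead.

**Theorem 6.** *If $d_{\min}\le L$, then*
$$\mathrm{CR}(0)\ \ge\ \frac{\min\{4-2/\rho,\ 1+\rho\}}{1+\varepsilon},\qquad \varepsilon=\frac{2LP}{\min\{\beta_s,\beta_g\}}+\frac{4d_{\min}P_{\min}}{c_m}.$$

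*Proof.* See Appendix G.

Shortening the slots scales $L$ and $c_m$ down together and leaves $\rho$, $\beta_s$ and $\beta_g$ unchanged. With no floor, $\varepsilon$ then tends to zero. In this limit Theorem 3 is optimal for every $\rho$, and RMCSR is strictly better than every deterministic algorithm without look-ahead.

The next result shows that the additive 1 in Theorem 2 is necessary for every window.

**Theorem 7.** *Let $d_{\min}=0$, and fix $w$ and all parameters other than $\beta_s$. Then*
$$\sup_{\beta_s}\mathrm{CR}(w)=\lim_{\beta_s\to\infty}\mathrm{CR}(w)=1+\mathrm{CR}_{\rm EP}(w).$$

*Proof.* See Appendix H.

**Theorem 8.** *For all parameters there is a constant $w_0$, independent of $w$ and $\beta_s$, such that both $\mathrm{CR}(w)$ and $\mathrm{CR}_{\rm EP}(w)$ are at least $1+\Delta_g/(2w+w_0)$.*

*Proof.* See Appendix I.

These results describe long windows in both regimes. For $d_{\min}=0$, Theorems 3, 7 and 8 give
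$$\sup_{\beta_s}\mathrm{CR}(w)=2+(1+o(1))\frac{\Delta_g}{2w}\qquad(w\to\infty).$$
For fixed parameters with a positive floor, Theorems 4 and 8 give $\mathrm{CR}(w)=1+\Theta(1/w)$.

## 6 Related Work

The closest work is [1], from which we take the model and the slicing into units. The break-even rule for idle servers comes from ski rental [3] and is used in [1, 4].

For energy provisioning alone, Lu et al. [2] obtained the optimal deterministic ratio $\min\{3-2/\rho,\rho\}$ without look-ahead. Our stretches correspond to their critical segments, and the generator half of the adversary in Theorem 6 is theirs. Menati, Chau and Chen [5] improved the use of look-ahead and gave a lower bound. In our notation, their guarantee for long windows is $1+(1+o(1))\Delta_g/w$. MID halves this excess asymptotically. For short windows their algorithm can be better, and it can be used in Theorem 2. Both papers treat demand as given.

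For capacity provisioning alone, Lin et al. [6] treat fractional server counts. Albers and Quedenfeld [7, 8] treat integer counts of one or several server types. Their server types are substitutes for one another, whereas in **DCM** one resource supplies the other.

Convex function chasing [9] and averaged fixed-horizon control [10] apply to fractional states, and [10] attains a $1+O(1/w)$ rate. Allowing a fractional $y$ in $\psi_t$ can lower the optimum by a factor approaching $\rho$: take $c_o=0$, price $P$ and constant demand $c_m/P$. These guarantees therefore do not transfer directly. Joining finite-horizon plans, as SPLICE does, is also the idea of synchronized fixed-horizon control [11].

Our proofs draw on several general techniques. The double charging in Theorem 2 is in the spirit of online covering with submodular costs [12, 13]. The exponential profile in RMCSR is that of primal-dual ski rental [14]. Appendix D uses a lattice argument of the kind developed by Topkis [15]. Comparing an online algorithm with an average of offline schedules is standard in competitive analysis [16].

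## 7 Conclusions

Joint provisioning of servers and generators has a competitive ratio bounded independently of grid prices. In the worst case over the server parameters, the servers add exactly 1 to the deterministic ratio of the generator problem.

We have not determined the optimal randomized ratio, a closed form for $\mathrm{CR}_{\rm EP}(w)$ at intermediate $w$, or the best constant in Theorem 4. We have also not evaluated the algorithms on traces.

# Appendix

Throughout, $\delta R_j(t)=R_j(t)-R_j(t-1)$. An *on-run* or *off-run* of a unit is a maximal interval of slots in which it is on or off.

## A Proof of Theorem 1

For any ledger, any slot, and any reals $x_i,y_j$ with $y_0=0$, equation (2) gives
$$\sum_{j\ge1}m_jy_j+\sum_{i,j\ge0}\phi_{ij}(x_i-y_j)=\sum_{i\ge0}f_ix_i-\sum_{j\ge1}y_j\,\delta R_j. \tag{3}$$
Take the slices of an optimal schedule. Since $m_j\le c_m$ and $0\le\phi_{ij}\le k_{ij}$, the left side of (3) is at most $\Psi_t$.

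First consider a generator. Over each of its on-runs, the increments $\delta R_j$ sum to at most $\beta_g$, the cost of starting that run. So the energy cost is at least $\sum_t\sum_i f_i(t)x_i(t)$.

Next consider a server $i\ge1$. We claim that its start-up cost is at least
$$\sum_t f_i(t)(1-x_i(t))+b_i(T).$$
The credit is never refilled during an off-run, because there $a(t)<i$. An off-run beginning at slot 1 therefore has zero credit and zero payments. In any other off-run, the payments plus the credit left at its end total at most $\beta_s$. Charge this amount to the preceding on-run. If slot $T$ lies in an on-run, charge $b_i(T)\le\beta_s$ to that run. No on-run is charged twice, which proves the claim.

Adding these bounds and using Lemma 1 gives $\mathrm{OPT}\ge D\ge F$. ∎

## B Proof of Theorem 2

We first bound the server cost, and then the energy cost.

The caps $B$ and $V_j$ and the choice of $m_j$ ensure that MCSR produces a ledger. It has three properties.

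- **(G1)** If $x_i(t)=1$, including $i=0$, then $\phi_{ij}(t)=k_{ij}(t)$ unless $j\ge1$ and $R_j(t)=\beta_g$. Indeed, $B$ stays positive for such an $i$, and $V_j=0$ forces $R_j(t)=\beta_g$.
- **(G2)** If $R_j(t)>0$, then $m_j(t)=c_m$.
- **(G3)** If $\phi_{ij}(t)>0$ for some $j\ge1$, then $\phi_{i0}(t)=k_{i0}(t)$, because $j=0$ is paid first.

Each on-run of server $i$ has a last slot with $i\le a(t)$, at which the credit is $\beta_s$. If the run ends before $T$, this credit is fully spent by the first slot after the run. Otherwise its unspent part is $b_i(T)$. Different runs use different payments, so
$$S(x^{on})\le D. \tag{4}$$

Call a binary generator schedule *consistent* if $y_j(t)=R_j(t)/\beta_g$ whenever $R_j(t)\in\{0,\beta_g\}$. Put $y_j(0)=y_j(T+1)=0$. For $0\le t\le T$, define the *loss* of a switch between slots $t$ and $t+1$ as $R_j(t)$ for switching on, and $\beta_g-R_j(t)$ for switching off. By consistency, the loss is zero if $R_j(t)\in\{0,\beta_g\}$. Let $\Lambda$ be the total loss over all generators.

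**Lemma 2.** *Every consistent schedule satisfies $E(e^{on},\sum_jy_j)\le F+\Lambda$.*

*Proof.* By (G2), $c_my_j=m_jy_j$. By (G1), $k_{ij}[x_i-y_j]^+\le\phi_{ij}(1-y_j)$. Apply (3) with every $x_i$ replaced by 1 to get
$$\Psi_t\le\sum_if_i(t)-\sum_jy_j(t)\,\delta R_j(t).$$
Sum over $t$ and add the generator start-up costs. Beyond $F$, an on-run $[s,t]$ contributes $\beta_g-R_j(t)+R_j(s-1)$. This is the loss of its two switches. Lemma 1 finishes the proof. ∎

Consider the offline consistent schedule that uses the verdict throughout each stretch (Section 4.1). It switches only after times with $R_j\in\{0,\beta_g\}$, so $\Lambda=0$. Hence $\mathrm{OPT}_{\rm EP}(e^{on})\le F$. With (4) and Theorem 1, this proves both inequalities.

Since MCSR uses no look-ahead, in slot $t$ it can be simulated through slot $t+w$. The **EP** algorithm thus has its full window. The total cost is at most $S(x^{on})+\gamma\,\mathrm{OPT}_{\rm EP}(e^{on})\le(1+\gamma)\mathrm{OPT}$. ∎

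## C Proof of Theorem 3

Let $Z=\{(j,t):R_j(t)>0\}$. Call a ledger *regular* if, for each $(j,t)\in Z$:

- $m_j(t)=c_m$, and
- every $i$ with $\phi_{ij}(t)>0$ has $\phi_{i0}(t)=k_{i0}(t)$.

The ledger of MCSR is regular by (G2) and (G3).

**Lemma 3.** *A regular ledger satisfies*
$$\beta_g|Z|\le\Delta_gF,\qquad \sum_{j,t}[\delta R_j(t)]^+\le(1-1/\rho)F.$$

*Proof.* Fix $i$ and $t$, and let $\sigma=\sum_{j:(j,t)\in Z}\phi_{ij}(t)$. If $\sigma>0$, then $h(t)>0$ and so $q(t)=c_o$. In that case $\sigma\le(P-c_o)|I_i|$ and $\phi_{i0}(t)\ge c_o|I_i|$. Therefore $f_i(t)\ge\sigma+c_o\sigma/(P-c_o)=\sigma/\theta$. Summing over $i$ and $t$ gives
$$\sum_{(j,t)\in Z}u_j(t)\le\theta F. \tag{5}$$

Over a maximal interval with $R_j>0$, the terms $u_j-c_m$ sum to the final reserve, which is positive. So $c_m|Z|\le\theta F$, which is the first claim.

If $\delta R_j(t)>0$, then $(j,t)\in Z$. For $(j,t)\in Z$, the bound $u_j\le L(P-c_o)$ gives
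$$\delta R_j=u_j-c_m\le u_j\Big(1-\frac{c_m}{L(P-c_o)}\Big)=\frac{1-1/\rho}{\theta}\,u_j .$$
The second claim now follows from (5). ∎

The schedule MID is consistent. A loss occurs only in a stretch where the guess differs from the verdict, and then only at the switch after slot $v$. We bound $\Lambda$ in two ways.

*By length.* If $v=s+w$, the choice of guess makes the loss at most $\beta_g/2$, and the stretch has at least $w+1$ slots. Otherwise the loss is at most $\beta_g$, and the stretch has at least $2w+2$ slots. Thus
$$\Lambda\le\frac{\beta_g|Z|}{2w+2}\le\frac{\Delta_g}{2w+2}F.$$

*By rise.* For each $j$, cut $[0,T+1]$ into *passages* at the times when $R_j\in\{0,\beta_g\}$. A passage contains at most one stretch, so its loss is at most $\beta_g$. Its *rise* is the sum of its positive increments.

Passages from $0$ to $\beta_g$ are as numerous as passages from $\beta_g$ to $0$, and each of the former has rise at least $\beta_g$. A passage with equal end values has a loss only if its guess is wrong. It then reaches distance at least $\beta_g/2$ from that end value, so its rise is at least $\beta_g/2$. Hence
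$$\Lambda\le2\sum_{j,t}[\delta R_j(t)]^+\le(2-2/\rho)F.$$

By (4) and Lemma 2, the total cost is at most $D+F+\Lambda$. Theorem 1 gives the first assertion.

By (1), using no generators is $\rho$-competitive for **EP**, so Theorem 2 gives the ratio $1+\rho$.

Finally, an **EP** input is a **DCM** input with $a\equiv0$ and $d_t(x)=e(t)+d_{\min}x$, and the two optima agree. On this input MCSR starts no server. The cost is then at most $F+\Lambda$, which proves the last assertion. ∎

## D Proof of Theorem 4

Let $z^*=(x^*,y^*)$ be optimal, and let $C_s(z)$ be the cost of $z$ through slot $s$. We show that the plans lie below $z^*$, bound the size of $z^*$, and then bound the cost of changing plans.

**Step 1: $z^k\le z^*$ wherever $z^k$ is defined.** Let $\tau$ be the last slot of $B_k$. By Lemma 1, $C_\tau$ is a nonnegative combination of linear terms and terms $[\xi-\xi']^+$ in the slices. Such terms are submodular, and slicing commutes with coordinatewise minimum and maximum. So
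$$C_\tau(z^k\wedge z^*)+C_\tau(z^k\vee z^*)\le C_\tau(z^k)+C_\tau(z^*).$$
Replacing $z^*$ by $z^k\vee z^*$ on $[1,\tau]$ cannot increase the start-up cost in slot $\tau+1$. Optimality of $z^*$ therefore gives $C_\tau(z^k\vee z^*)\ge C_\tau(z^*)$. It follows that $z^k\wedge z^*$ is optimal for the truncated input. The tie-breaking rule forces $z^k\wedge z^*=z^k$.

**Step 2: $\sum_t\|z^*(t)\|\le(\Delta_s+\Delta_g)\mathrm{OPT}$.** Inequality (1) and $d_t(x)\ge d_{\min}x$ give $\beta_s\sum_tx^*(t)\le\Delta_s\mathrm{OPT}$.

Let $Y=\sum_ty^*(t)$, and let $W$ be the total energy generated under $z^*$. Buying that energy from the grid and running no generators cannot be cheaper, so $(P-c_o)W\ge c_mY$. Hence $\mathrm{OPT}\ge c_mY+c_oW\ge c_mY/\theta$. Equivalently, $\beta_gY\le\Delta_g\mathrm{OPT}$.

**Step 3: changing plans.** Let $z$ be the output, and put $\eta_k=C_{s_k}(z)-C_{s_k}(z^k)$. Then $\eta_1=0$ and $\eta_K=C_T(z)-\mathrm{OPT}$. Fix $k<K$ and write $s=s_k$.

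The algorithm enters slot $s+1$ from $z^k(s)$ and then follows $z^{k+1}$ through $s_{k+1}$. Thus
$$\eta_{k+1}\le C_s(z)-C_s(z^{k+1})+\big\|[z^{k+1}(s)-z^k(s)]^+\big\|.$$
Compare the optimal plan $z^k$ with the plan that follows $z^{k+1}$ through $s$ and $z^k$ afterwards. This gives
$$C_s(z^k)\le C_s(z^{k+1})+\big\|[z^k(s)-z^{k+1}(s)]^+\big\|.$$
Together these yield $\eta_{k+1}\le\eta_k+\|z^{k+1}(s)-z^k(s)\|$.

Both plans lie between $0$ and $z^*$. By the choice of $s_k$, the last norm is at most $\frac1\ell\sum_{t\in B_k}\|z^*(t)\|$. Sum over $k$, and use Step 2 and $\ell\ge(w+1)/2$. ∎

## E Proof of Proposition 1

Let $\bar p(t)=\min\{p(t),\kappa\}$, so that $p\le\rho\bar p$. A *gap* of server $i$ is a maximal interval with $a(t)<i$ after the server is first needed. It is *final* if it contains $T$. The *rent* of a set of slots is the sum of $\bar p(t)(d_t(i)-d_t(i-1))$ over that set. Slicing an optimal schedule and using (1) gives
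$$\mathrm{OPT}\ge\sum_t\bar p(t)d_t(a(t))+\sum_{i=1}^M\Big(\beta_s+\sum_{\text{non-final gaps of }i}\min\{\beta_s,\text{rent}\}\Big). \tag{6}$$

The algorithm uses no generators and starts servers only when needed. It stops a server at the first slot of a gap at which the inputs seen so far show that the gap is final or has rent at least $\beta_s$.

The required consumption $d_t(a(t))$ costs at most $\rho$ times its term in (6). The same holds for a non-final gap with rent below $\beta_s$.

In any other gap, let $t$ be the last slot in which the server is on, if there is one. Slots $t+1,\dots,t+w$ belong to the gap, since otherwise its end would have been visible at $t$ and the server would be off. Also, the rent of the gap through $t+w$ is below $\beta_s$. So the actual idling cost is at most
$$\rho\beta_s-wd_{\min}P_{\min}\le(\rho-\alpha_s)\beta_s.$$
The bound $(\rho-\alpha_s)\beta_s$ also holds if there is no such slot. Add the restart after the gap or, for a final gap, the first start of the server. The result is at most $\rho+1-\alpha_s$ times the matching term $\beta_s$ of (6). A server with no final gap pays exactly that term for its first start. Lemma 1 completes the proof. ∎

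## F Proof of Theorem 5

Put $x_i(t)=X(b_i(t))$ and $y_j(t)=R_j(t)/\beta_g$, with $x_0=1$ and $y_0=0$. The objective in RMCSR has partial derivative $x_i-y_j$ in $\phi_{ij}$, and $y_j$ in $m_j$. A maximizer over the box therefore satisfies
$$\phi_{ij}=\begin{cases}k_{ij},&x_i>y_j,\\0,&x_i<y_j,\end{cases}\qquad m_j=\begin{cases}c_m,&y_j>0,\\0,&y_j<0.\end{cases} \tag{7}$$

We first check by induction on $t$ that the algorithm builds a ledger.

- If $R_j(t)<0$, then $m_j=0$, so $R_j(t)\ge R_j(t-1)\ge0$.
- If $b_i(t)<0$, then $x_i<0\le y_j$ for all $j$. So $f_i=0$ and $b_i(t)=b_i(t-1)\ge0$.
- If $R_j(t)>\beta_g$, then $y_j>1\ge x_i$ for all $i$. So $u_j=0$ and $R_j(t)\le R_j(t-1)\le\beta_g$.

Each case is a contradiction. Servers that have never been needed have $x_i=0$ and pay nothing, so they satisfy (7) too. The ledger is regular: if $y_j>0$, then $m_j=c_m$, and $\phi_{ij}>0$ implies $x_i\ge y_j>y_0$.

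For $\xi,\xi'\in[0,1]$, we have $\mathbb E\,[\mathbf 1_{\xi>U}-\mathbf 1_{\xi'>U}]^+=[\xi-\xi']^+$. So the expected cost of the rounded unit schedule equals the same cost expression evaluated at the fractional values. By (7) and (3),
$$\Psi_t=\sum_if_ix_i-\sum_jy_j\,\delta R_j .$$

*Generators.* We have
$$\sum_ty_j(t)\,\delta R_j(t)\ge\sum_t\frac{R_j(t)^2-R_j(t-1)^2}{2\beta_g}\ge0.$$
The generator start-up cost is $\sum_{j,t}[\delta R_j(t)]^+$, which is at most $(1-1/\rho)F$ by Lemma 3.

*Servers.* The total increase of $x_i$ equals its total decrease plus $x_i(T)$. So server $i\ge1$ contributes
$$\sum_t\Big(f_i(t)x_i(t)+\beta_s[x_i(t-1)-x_i(t)]^+\Big)+\beta_sx_i(T).$$
If $i\le a(t)$, the summand equals $f_i(t)$. Otherwise, since $X$ is increasing and $X+\beta_sX'=\mu$, it is at most
$$\int_{b_i(t)}^{b_i(t-1)}\big(X(b)+\beta_sX'(b)\big)\,db=\mu f_i(t).$$
Also $\beta_sx_i(T)\le\mu b_i(T)$, because $1-\mathrm e^{-r}\le r$. The base load contributes $\sum_tf_0(t)$.

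The expected total is at most $\mu D+(1-1/\rho)F$. Lemma 1 and Theorem 1 finish the proof. ∎

## G Proof of Theorem 6

Fix a deterministic algorithm. We build slot $t$ from its state in slot $t-1$.

- If $x(t-1)=0$, the slot is a *request* and $a(t)=1$. Otherwise $a(t)=0$.
- If $y(t-1)=0$, the slot is *hot*, with $p(t)=P$ and $d_t(x)=Lx$. Otherwise it is *cold*, with $p(t)=P_{\min}$ and $d_t(x)=d_{\min}x$.

Let there be $n_s$ requests, $H$ hot slots and $Q$ cold slots. Let $n_g$ be the number of hot slots with $y(t)\ge1$.

Each request starts a server, and each of the $n_g$ slots starts a generator. Each cold slot follows a slot in which $c_m$ was paid. Since $x(0)=0$, at most $n_s$ of the slots $1,\dots,T$ have $x(t)=0$. Every hot slot with $x(t)\ge1$ and $y(t)=0$ has grid cost at least $LP$. The cost of the algorithm thus satisfies
$$\mathrm{ALG}\ge\beta_sn_s+\beta_gn_g+c_mQ+LP\,[H-n_s-n_g]^+. \tag{8}$$
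Since $H+Q=T$, this tends to infinity with $T$.

Now consider four offline schedules. Each costs at most the amount shown plus $d_{\min}P_{\min}Q$.

| One server is on | One generator is on | Cost |
|---|---|---|
| in requests only | never | $(\beta_s+LP)n_s$ |
| always | never | $\beta_s+LPH$ |
| always | always | $\beta_s+\beta_g+LPH/\rho+c_mQ$ |
| always | in hot slots only | $\beta_s+\beta_g(n_g+1)+LPH/\rho$ |

The last row holds because every maximal run of hot slots, except possibly the last, ends in one of the $n_g$ slots.

Weight the rows by $(1,\ 1-2/\rho,\ 1,\ 1)$ if $\rho\ge2$, and by $(1,\ 0,\ \rho/2,\ \rho/2)$ if $\rho<2$. The weights lie in $[0,1]$ and sum to $c^*=\min\{4-2/\rho,1+\rho\}$. In both cases the resulting coefficient of $LPH$ is 1. Using (8),
$$\begin{aligned}c^*\,\mathrm{OPT}&\le\mathrm{ALG}+LP(2n_s+n_g)+4d_{\min}P_{\min}Q+3(\beta_s+\beta_g)\\&\le(1+\varepsilon)\mathrm{ALG}+3(\beta_s+\beta_g).\end{aligned}$$
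Divide by $\mathrm{ALG}$ and let $T\to\infty$. ∎

## H Proof of Theorem 7

Theorem 2 gives the upper bound for every $\beta_s$. For the lower bound, fix $0<\gamma<\mathrm{CR}_{\rm EP}(w)$. We first reduce to finitely many hard **EP** inputs, and then present them as the consumption of an idle server.

**Lemma 4.** *There is a finite set $\mathcal I$ of EP inputs such that every deterministic EP algorithm with window $w$ pays more than $\gamma\,\mathrm{OPT}_{\rm EP}(I)$ on some $I\in\mathcal I$.*

*Proof.* A *view* consists of the current time, the inputs seen so far, and the horizon if it is known. A deterministic algorithm is a map from views to $\{0,\dots,N\}$. By Tychonoff's theorem, the space of these maps is compact in the product topology.

For a given $I$, the set of algorithms paying more than $\gamma\,\mathrm{OPT}_{\rm EP}(I)$ depends on finitely many coordinates, so it is open. By the choice of $\gamma$, these sets cover the space. Take a finite subcover. ∎

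Let $W_0=\max_{I\in\mathcal I}\mathrm{OPT}_{\rm EP}(I)$. This number does not depend on $\beta_s$.

Fix a **DCM** algorithm. We build its input in rounds, each with four parts:

1. One slot with $d_t\equiv0$. It has $a(t)=1$ if the round is *flagged*.
2. $\lceil\beta_g/c_m\rceil$ slots with $d_t\equiv0$.
3. An input $I\in\mathcal I$, with its own prices and with $d_t(x)=e(t)x$, where $e$ is its demand.
4. $w$ slots with $d_t\equiv0$.

All other workloads are zero, and all other prices are $P$. Call a round *kept* if the algorithm has $x(t)\ge1$ throughout part 3. We flag the first round and every round that follows a round that was not kept. This is well defined, because part 4 hides the next round from the decisions made in part 3.

Given the earlier rounds and the flag, the generator decisions in part 3 depend only on the view of $I$. They therefore define an **EP** algorithm with window $w$. Choose $I\in\mathcal I$ to defeat this algorithm, as in Lemma 4.

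In a kept round, the energy cost exceeds $\gamma\,\mathrm{OPT}_{\rm EP}(I)$. The demand in part 3 is at least $e$, so we need only account for generators that are already running when part 3 begins. Let $y'$ be the number running in the first slot of part 3, and $y''$ the minimum number during part 2. Part 2 costs at least $\beta_gy''$ in $c_m$ charges. Rising from $y''$ to $y'$ costs at least $\beta_g[y'-y'']^+$. Together these cover the initial start-up cost $\beta_gy'$ of the **EP** algorithm.

Let $n$ be the number of flagged rounds, and let $W$ be the sum of $\mathrm{OPT}_{\rm EP}(I)$ over all rounds. Each flag forces a separate server start, and at most $n$ rounds are not kept. Thus
$$\mathrm{ALG}\ge\beta_sn+\gamma\,[W-nW_0]^+.$$
Each kept round costs at least a fixed positive amount, since there are finitely many inputs in $\mathcal I$ and finitely many generator schedules for them. So $\mathrm{ALG}$ tends to infinity with the number of rounds.

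Offline, running a server only in the flagged slots costs $\beta_sn$. Running one server throughout and solving each $I$ optimally costs $\beta_s+W$. Weighting these by 1 and $\gamma$ gives
$$(1+\gamma)\mathrm{OPT}\le\beta_sn+\gamma W+\gamma\beta_s\le\Big(1+\frac{\gamma W_0}{\beta_s}\Big)\mathrm{ALG}+\gamma\beta_s.$$
Hence $\mathrm{CR}(w)\ge(1+\gamma)/(1+\gamma W_0/\beta_s)$. Let $\beta_s\to\infty$, and then let $\gamma\uparrow\mathrm{CR}_{\rm EP}(w)$. ∎

## I Proof of Theorem 8

Keep the price at $P$. For demand $e\le L$, one running generator saves $r=(P-c_o)e-c_m$ per slot relative to the grid, and more generators save less.

Let $n=\lceil\beta_g/(2L(P-\kappa))\rceil$. A *rising* slot has $r=\beta_g/(2n)$, and a *flat* slot has $r=0$. Both have $e\le L$. The grid cost of a flat slot is $c_m/\theta=\beta_g/\Delta_g$.

Input A has $n$ rising slots followed by $w$ flat slots. Input B continues A with $2n$ more rising slots. During the first $n$ slots the algorithm cannot tell them apart.

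*Case 1: it starts a generator in these slots.* On A it pays at least $\beta_g$ to start and saves at most $\beta_g/2$. So it exceeds the grid-only cost by at least $\beta_g/2$.

*Case 2: it does not.* On B it can save at most $\beta_g$, and only after paying $\beta_g$. Running one generator throughout has net saving $\beta_g/2$.

In either case the algorithm exceeds the optimum by at least $\beta_g/2$ on one of the inputs. On both inputs the optimum is at most $w\beta_g/\Delta_g+3nLP$. This proves the bound for **EP** with $w_0=6nLP\Delta_g/\beta_g$.

For **DCM**, take $a\equiv0$ and $d_t(x)=e(t)+d_{\min}x$. Running servers only adds cost, so the same argument applies. ∎
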